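# Adaptive Sampling Lowers the Cost of Differential Privacy in One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system can often choose which ratings to ask for. We determine what this choice is worth when each binary rating must be protected by $\epsilon$-differential privacy, $\epsilon\le 1$, and the requests are public. Fix the link function and the entry bound. Consider $d_1\times d_2$ matrices in the usual nuclear-norm relaxation of rank $r$, and let $d=d_1+d_2$. With at most $n$ adaptive queries in expectation, the minimax mean squared error is of order
$$\min\Big\{1,\ \sqrt{\tfrac{rd}{n}}+\big(\tfrac{rd}{n\epsilon}\big)^{2/3}+\sqrt{\tfrac{rd}{d_1d_2\epsilon}}\Big\}.$$
Two batches of queries attain this rate, whereas every non-adaptive design has error at least of order $\min\{1,\sqrt{rd/(n\epsilon)}\}$. Adaptivity can therefore remove a polynomial cost of privacy, although it does not improve the non-private rate. For matrices of rank at most $r$, we determine the adaptive rate up to logarithmic factors. Our algorithms search over finite nets and take exponential time.

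## 1 Introduction

Recommendation systems learn from coarse feedback, often a single like or dislike. One-bit matrix completion models this feedback as noisy signs of an approximately low-rank preference matrix. From $n$ randomly placed signs, the matrix can be estimated with mean squared error of order $\sqrt{rd/n}$ [2].

Ratings are sensitive. Li, Wei, Huang, Mao and Wang [1] therefore proposed input, objective, gradient and output perturbation for this problem. They treat the observation set $\Omega$ as given and protect the sign of each rating. Their analysis of input perturbation multiplies the non-private error bound by a factor of order $1/\epsilon$.

How much of this loss is necessary? One can try to improve the mechanism, and one can try to choose $\Omega$ better. The second option looks unpromising, since adaptive sampling improves neither the non-private rate nor the rate of input perturbation. We show that the two options together achieve what neither achieves alone. Over a polynomial range of $\epsilon$, they restore the non-private rate.

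Our contributions are as follows. Throughout, the link and the entry bound are fixed, $\epsilon\le1$, and the query budget holds in expectation.

- We prove lower bounds for all adaptive private algorithms. We prove stronger ones for non-adaptive sampling and for mechanisms that perturb each rating separately.
- For the nuclear-norm class used in [1], we give a two-batch $\epsilon$-private algorithm that matches the adaptive lower bound up to a constant.
- For rank at most $r$, we show that the adaptive rate, capped at $1$, is $\frac{rd}{n}+(\frac{rd}{n\epsilon})^2+\frac{rd}{d_1d_2\epsilon}$ up to logarithmic factors. Non-adaptive algorithms cannot beat $\frac{rd}{n\epsilon}$.

Both upper bounds are information-theoretic. We do not claim computational efficiency.

Section 2 reviews related work and Section 3 sets up the model. Section 4 presents the lower bounds and the algorithms. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

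## 2 Related Work

### 2.1 One-Bit Matrix Completion

Davenport et al. [2] introduced the model and proved matching upper and lower bounds for the nuclear-norm class. Cai and Zhou [3] treated the max-norm class. Our hard instances use repeated rows, as such lower bounds commonly do.

Krishnamurthy and Singh [4] and Chen et al. [5] used adaptive sampling to weaken incoherence assumptions in non-private completion. The scheme of [5], which first estimates leverage scores and then samples accordingly, is the model for our two batches. Arias-Castro et al. [6] showed that adaptivity gives little in the minimax sense for sparse vectors. Our non-private lower bound is of the same kind.

### 2.2 Differential Privacy

Li et al. [1] is the closest work. Jain et al. [7] and Chien et al. [8] studied completion under user-level joint privacy, a different guarantee. Zha [9] obtained a privacy term quadratic in $1/(n\epsilon)$ in the squared error of trace regression with Gaussian measurements. Chen et al. [10] and Fan et al. [11] recently gave efficient edge-private algorithms for community recovery and spectral approximation. These works take the observations as given. We are not aware of earlier minimax rates for private matrix completion with adaptive sampling.

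Private active learning was studied by Balcan and Feldman [12]. We follow Beimel et al. [13] in requiring privacy even when the queries are exposed.

Several of our tools have known sources. The selection step is a minimum-distance exponential mechanism [14, 15], with a test that ignores small differences. Spending the privacy budget over several scales appears in the chaining mechanism of Błasiok et al. [16], and we merge scales in the manner of Lepski [17]. Our nets come from Maurey's sampling argument. The lower bound combines the van Trees argument with the idea of the score attack [18].

## 3 Preliminaries

### 3.1 Notations

By transposing, assume $d_1\le d_2$. Let $d=d_1+d_2$ and $N=d_1d_2$. Let $r\le d_1$ be a positive integer, $0<n\le N$ and $0<\epsilon\le1$. Put
$$p=\frac nN,\qquad \rho_0=\frac{rd}{n},\qquad \rho_1=\frac{rd}{n\epsilon},\qquad \rho_2=\frac{rd}{N\epsilon}.$$
Entries are denoted by $e=(i,j)$, and scalar functions act on matrices entrywise. The nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. For a set $S$ of entries, $\|X\|_S^2=\sum_{e\in S}X_e^2$. Constants, including those hidden in $\lesssim$, depend only on the link $h$ and the bound $\alpha$ introduced next.

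### 3.2 One-Bit Matrix Completion

The link $h:[-\alpha,\alpha]\to(0,1)$ is known and continuously differentiable, with $h'>0$. The logistic and Gaussian links are examples. The labels $Y_e\in\{-1,1\}$ are independent, with $\mathbb P(Y_e=1)=h(M_e)$. The unknown matrix $M$ lies in one of the classes
$$\mathcal K_*=\{M:\|M\|_*\le\alpha\sqrt{rN},\ \|M\|_\infty\le\alpha\},\qquad \mathcal K_0=\{M:\operatorname{rank}M\le r,\ \|M\|_\infty\le\alpha\}.$$

An algorithm queries entries, choosing each one from its coins and the earlier answers. A repeated query returns the same label. The algorithm outputs the set $\Omega$ of queried entries and an estimate $\widehat M$. It has *budget* $n$ if $\mathbb E|\Omega|\le n$ for every $M$ in the class. Its *risk* is
$$\sup_M \frac1N\,\mathbb E\|\widehat M-M\|_F^2 .$$
It is *non-adaptive* if $\Omega$ is chosen without looking at $Y$. A *batch* is a set of queries fixed before any of them is answered.

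Let $g=2h-1$ and $P=g(M)=\mathbb EY$. After rescaling $M$ by a constant, we may assume that $\alpha\ge1$ and that $g$ is $1$-Lipschitz. We extend $g$ continuously by constants outside $[-\alpha,\alpha]$. We also use the error in excess of a threshold $t$,
$$\Lambda_t(Q;S)=\sum_{e\in S}(|Q_e-P_e|-t)_+ ,$$
and omit $S$ when it contains all entries.

### 3.3 Differential Privacy

**Definition 1.** An algorithm is $(\epsilon,\delta)$-*private* if, for all label matrices $Y,Y'$ that differ in one entry and all events $A$,
$$\mathbb P\big((\Omega,\widehat M)\in A\mid Y\big)\le e^\epsilon\,\mathbb P\big((\Omega,\widehat M)\in A\mid Y'\big)+\delta .$$
It is $\epsilon$-*private* if $\delta=0$.

**Definition 2.** An algorithm is *entrywise* if it sees the labels only after each has been flipped once, independently, with probability $1/(1+e^\epsilon)$.

Symmetric input perturbation is entrywise by definition. Moreover, every $\epsilon$-private mechanism on one bit, even an interactive one, can be simulated from one such flipped bit [19, 20]. So Definition 2 covers the gradient perturbation of [1], provided the step sizes use only the noisy gradients. It also covers logistic objective perturbation, with $2\epsilon$ in place of $\epsilon$, because that objective depends on $Y_e$ only through $Y_e$ plus Laplace noise. The fourth mechanism of [1], output perturbation, has risk at least its noise variance $8\alpha^2/\epsilon^2$.

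Privacy parameters add under composition. We also use the following standard fact.

**Lemma 1 (Exponential mechanism [14]).** Let $\mathcal W$ be finite, and suppose that changing one label changes each score $D(w)$, $w\in\mathcal W$, by at most $2$. Draw $\widehat w$ with probability proportional to $\exp(-\epsilon D(w)/4)$. Then $\widehat w$ is $\epsilon$-private. For every $\zeta>0$, with probability at least $1-e^{-\zeta}$,
$$D(\widehat w)\le\min_w D(w)+4(\log|\mathcal W|+\zeta)/\epsilon .$$

## 4 Privacy-preserving One-Bit Matrix Completion with Adaptive Sampling

### 4.1 Lower Bounds

**Theorem 1.** Let $\delta\le\epsilon p$. Every algorithm with budget $n$, of the type listed below, has risk at least $c\min\{1,B\}$. Here $c>0$ is a constant and $B$ is given by the table.

| Algorithm | $B$ for $\mathcal K_*$ | $B$ for $\mathcal K_0$ |
|---|---|---|
| Adaptive, no privacy requirement | $\sqrt{\rho_0}$ | $\rho_0$ |
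| Adaptive, $(\epsilon,\delta)$-private | $\sqrt{\rho_0}+\rho_1^{2/3}+\sqrt{\rho_2}$ | $\rho_0+\rho_1^2+\rho_2$ |
| Non-adaptive, $(\epsilon,\delta)$-private | $\sqrt{\rho_1}$ | $\rho_1$ |
| Adaptive, entrywise | $\sqrt{\rho_0}/\epsilon$ | $\rho_0/\epsilon^2$ |

*Proof.* See Appendix A.

Some restriction on $\delta$ is needed, since sampling uniformly and publishing the observed labels is $(0,p)$-private.

The proof suggests where adaptivity can help. Label noise hides a parameter of size $t$ until it has been sampled about $1/t^2$ times. Privacy hides it until about $1/(t\epsilon)$ times. Privacy is thus relatively more costly for large parameters, and the hard instance for a fixed design has large entries on a few rows. An adaptive algorithm can locate these rows privately long before it can estimate them privately.

### 4.2 Private Selection

Both of our algorithms use one subroutine. An *instance* consists of a set $S$ of entries and finitely many nonempty finite groups $\mathcal N_w\subset[-1,1]^{d_1\times d_2}$ of candidates for $P$. Write $\mathcal N=\bigcup_w\mathcal N_w$. The subroutine has two modes.

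| Mode | $\varphi(z)$ | $\lambda$ | $\mathcal L(Q)$ | $\mathcal L_0(Q)$ |
|---|---|---|---|---|
| Square | $z/2$ | $1/16$ | $\lVert Q-P\rVert_S^2$ | $\lVert Q-P\rVert_S^2$ |
| Threshold $t\in(0,6]$ | $\operatorname{sgn}(z)\mathbf 1\{\lvert z\rvert>4t\}$ | $t/8$ | $\Lambda_{5t}(Q;S)$ | $\Lambda_t(Q;S)$ |

**Algorithm 1: Select.** The input is an instance, a mode, a rate $q\in(0,1]$ and a privacy parameter $\epsilon'$.

1. Query each entry of $S$ independently with probability $q$, obtaining a set $\Omega'$.
2. For $Q,Q'\in\mathcal N$, let $T(Q,Q')=\sum_{e\in\Omega'}\varphi(Q'_e-Q_e)\big(Y_e-\tfrac{Q_e+Q'_e}{2}\big)$.
3. Let $D(w)=\min_{Q\in\mathcal N_w}\max_{Q'\in\mathcal N}T(Q,Q')$.
4. Output $\widehat w$ with probability proportional to $\exp(-\epsilon'D(w)/4)$.

When every group is a singleton, we say that Select *picks a candidate*.

**Lemma 2.** Select is $\epsilon'$-private for every value of $\Omega'$. Suppose that the mode, $q$ and $\epsilon'$ are deterministic. Suppose that the instance is chosen, possibly depending on $Y$, from a deterministic list of at most $e^H$ instances, each with at most $e^H$ candidates and $e^G$ groups. Then for every $\zeta>0$, with probability at least $1-2e^{-\zeta}$,
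$$\min_{Q\in\mathcal N_{\widehat w}}\mathcal L(Q)\le18\min_{Q\in\mathcal N}\mathcal L_0(Q)+\frac{16(2H+\zeta)}{\lambda q}+\frac{32(G+\zeta)}{\epsilon'q}.\tag{1}$$
The inequality also holds between expectations, with $\zeta=2$.

The privacy term in (1) counts only the groups. The list of instances lets later batches reuse labels that influenced earlier ones.

Next we combine estimates made at different thresholds. Given $t_0>0$, let $t_l=2^lt_0$, and let $J\ge0$ be the least integer with $t_J\ge1$. To *merge* matrices $Q^0,\dots,Q^{J-1}$, start from $\widehat P^J=0$. For $l=J-1,\dots,0$, let $\widehat P^l_e$ be the point nearest to $Q^l_e$ in the interval $[\widehat P^{l+1}_e-93t_l,\ \widehat P^{l+1}_e+93t_l]$. Return $\widehat P=\widehat P^0$.

**Lemma 3.** There is an absolute constant $C$ such that, for every $S$,
$$\|\widehat P-P\|_S^2\le C\Big(|S|t_0^2+\sum_{l<J}t_l\,\Lambda_{30t_l}(Q^l;S)\Big).$$

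Finally, we describe how a matrix is spread over its rows and columns. Let $\mathcal W$ be the set of weight pairs $w=(a,b)$ with
$$a_i,b_j\in\{1,2,4,\dots\},\qquad \sum_ia_i^2\le5d_1,\qquad\sum_jb_j^2\le5d_2 .$$
We say that $X$ *has weights $w$ at radius $R$* if there are jointly distributed random sign vectors $\sigma,\tau$ such that $X_{ij}=2Ra_ib_j\,\mathbb E[\sigma_i\tau_j]$ for all $i,j$.

**Lemma 4.** We have $|\mathcal W|\le8^d$. If $\|X\|_*\le R\sqrt N$, then $X$ has weights $w$ at radius $R$ for some $w\in\mathcal W$.

Lemmas 2–4 are proved in Appendix B.

### 4.3 Two-Batch Sampling for the Nuclear-Norm Class

Let $R=\alpha\sqrt r$ and $\Delta=\sqrt{\rho_0}+\rho_1^{2/3}+\sqrt{\rho_2}$. For $w=(a,b)\in\mathcal W$, define
$$\mathcal N_k(w)=\Big\{g(Z):\ Z_{ij}=\frac{2Ra_ib_j}{k}\sum_{m=1}^k\sigma^m_i\tau^m_j,\ \ \sigma^m\in\{\pm1\}^{d_1},\ \tau^m\in\{\pm1\}^{d_2}\Big\}.$$
This set has at most $2^{kd}$ elements. Let $\kappa_l=2^{-l/4}/7$, so that $\sum_{l\ge0}\kappa_l<1$.

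**Algorithm 2: Two-batch sampling.** If $\Delta\ge1$, output $0$. Otherwise let $k=\lceil r/\Delta\rceil$.

1. *First batch.* Run Select in square mode on all entries, with groups $\mathcal N_k(w)$ for $w\in\mathcal W$, rate $p/2$ and parameter $\epsilon/2$. Let $\widehat w=(a,b)$ be the output.
2. Put $L_e=a_ib_j$. For each $L\in\{1,2,4,\dots\}$ with $pL^2\le100$, let $S_L=\{e:L_e=L\}$. Let $S_\infty$ contain the remaining entries.
3. *Second batch.*
   - On $S_\infty$, pick a candidate from $\mathcal N_k(\widehat w)$ in square mode, with rate $1$ and parameter $\epsilon/2$. Use it as $\widehat P$ on $S_\infty$.
   - On each $S_L$, set $t_0=\sqrt{L\Delta}$ and $k_l=\lceil64R^2L^2(l+1)/t_l^2\rceil$. For each $l<J$, pick $Q^l$ from $\mathcal N_{k_l}(\widehat w)$ with threshold $t_l$, rate $\kappa_lpL^2/100$ and parameter $\kappa_l\epsilon/2$. Merge these to obtain $\widehat P$ on $S_L$.
4. Clip each entry of $\widehat P$ to $g([-\alpha,\alpha])$, and output $\widehat M=g^{-1}(\widehat P)$.

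**Theorem 2.** Algorithm 2 is $\epsilon$-private and has budget $n$. Its risk over $\mathcal K_*$ is at most
$$C\min\big\{1,\ \sqrt{\rho_0}+\rho_1^{2/3}+\sqrt{\rho_2}\big\}.$$

*Proof.* See Appendix C.

Together with Theorem 1, this determines the minimax risk up to a constant. Neither further batches nor a positive $\delta\le\epsilon p$ can improve it. The first batch is cheap because it releases only $O(d)$ bits, while an accurate candidate takes about $rd/\Delta$ bits to describe.

### 4.4 Iterated Sampling for the Rank Class

Over $\mathcal K_0$, the first batch of Algorithm 2 would contribute an error of order $d/(n\epsilon)$, which can exceed the target. We therefore halve the error repeatedly. At each threshold, we release only the weights that are large enough to matter there. The next lemma handles the weights that are not released.

**Lemma 5.** For $R,t>0$ and $L\ge1$, there is a set $\mathcal Z(R,L,t)$ of matrices with
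$$\log|\mathcal Z(R,L,t)|\lesssim R^2L^2d\log(ed)/t^2$$
and the following property. If $X$ has weights $(a,b)\in\mathcal W$ at radius $R$, then some $Z\in\mathcal Z(R,L,t)$ satisfies $|X_{ij}-Z_{ij}|\le t$ for all $(i,j)$ with $\max\{a_i,b_j\}\le L$.

Let $\Psi=\rho_0+\rho_1^2+\rho_2$. Fix a $1/d$-net $\mathcal G\subset\mathcal K_0$ in Frobenius norm, with $0\in\mathcal G$ and $\log|\mathcal G|\lesssim rd\log(ed)$. Such a net is obtained by rounding the factors of a rank-$r$ factorization to a polynomially fine grid, and keeping one member of $\mathcal K_0$ for each occupied grid cell.

The algorithm uses a constant $c_1$, a polylogarithmic factor $K$, and a bound $m_0\lesssim\log^3(ed)$ on the number of calls to Select. These are fixed in Appendix D. Every call has privacy parameter $\epsilon/m_0$. Let $p'=p/(10m_0)$.

**Algorithm 3: Iterated sampling.** Start with $X_0=0$ and $\eta=\alpha^2$. While $\eta\ge K\Psi$, perform the following round.

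1. Let $R=\sqrt{8r\eta}$, $t_0=c_1\sqrt\eta$ and $\mathcal X=\{X\in\mathcal G:\|X-X_0\|_F^2\le4\eta N\}$. For $X\in\mathcal X$, the matrix $X-X_0$ has rank at most $2r$, and hence nuclear norm at most $R\sqrt N$. Fix weights $w(X)$ for $X-X_0$ at radius $R$.
2. For each $l<J$, put $t=t_l$ and $L_0=2^{\lfloor l/2\rfloor}$, and do the following.
   - (a) The *profile* of $X\in\mathcal X$ is $w(X)$ with every weight below $L_0$ raised to $L_0$. Run Select on all entries with threshold $t$ and rate $p'$, grouping the candidates $g(X)$ by profile. Let $(\widehat a,\widehat b)$ be the output.
   - (b) For each power of two $L\in[L_0,\sqrt{5d}]$, let $S_L=\{(i,j):\max\{\widehat a_i,\widehat b_j\}=L\}$ and $q_L=\min\{1,p'L^2/L_0^2\}$. Pick a candidate on $S_L$ with threshold $6t$ and rate $q_L$. The candidates are $g(X_0+\mathcal Z(R,L,t))$ if $q_L<1$, and $g(\mathcal G)$ if $q_L=1$. Assemble these picks into one matrix $Q^l$.
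3. Merge the $Q^l$ into $\widehat P$. Replace $X_0$ by a minimizer of $\|g(X)-\widehat P\|_F$ over $X\in\mathcal G$, and halve $\eta$.

When the loop ends, output $X_0$.

**Theorem 3.** Algorithm 3 is $\epsilon$-private, has budget $n$, and uses $O(\log(ed))$ batches. Its risk over $\mathcal K_0$ is at most
$$C\log^C(ed)\,\min\{1,\ \rho_0+\rho_1^2+\rho_2\}.$$

*Proof.* See Appendix D, which also proves Lemma 5.

## 5 Examples

Consider a sequence of problems with $\rho_0\to0$. By Theorems 1 and 2, the non-private rate $\sqrt{\rho_0}$ over $\mathcal K_*$ can be attained privately if and only if
$$\epsilon\gtrsim\max\big\{(rd/n)^{1/4},\ n/N\big\}.$$
With non-adaptive sampling, or with entrywise perturbation, $\epsilon$ must stay bounded away from zero. Over $\mathcal K_0$, the condition $\epsilon\gtrsim\max\{(rd/n)^{1/2},n/N\}$ gives the rate $\rho_0$ up to logarithmic factors.

The table gives two cases with $d_1=d_2$ and $r=1$.

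| Risk | $\mathcal K_*$, $n\asymp d^{9/5}$, $\epsilon=d^{-1/5}$ | $\mathcal K_0$, $n\asymp d^{5/3}$, $\epsilon=d^{-1/3}$ |
|---|---|---|
| Entrywise, any sampling | $\gtrsim d^{-1/5}$ | $\gtrsim1$ |
| Private, non-adaptive | $\gtrsim d^{-3/10}$ | $\gtrsim d^{-1/3}$ |
| Private, adaptive (optimal) | $\asymp d^{-2/5}$ | $d^{-2/3}$ up to logarithms |
| Non-private, any sampling | $\gtrsim d^{-2/5}$ | $\gtrsim d^{-2/3}$ |

## 6 Conclusion

We have determined how far private one-bit matrix completion can be improved when both the mechanism and the observation set may be designed. For a fixed link and entry bound, the answer is sharp up to constants for the nuclear-norm class and up to logarithms for the rank class. The gain is unavailable to mechanisms that perturb each rating separately.

Three questions remain open. The first is whether these rates can be attained in polynomial time. The second is whether the logarithms and the extra batches in Theorem 3 are needed. The third is the sharp dependence on $\alpha$ and $h$.

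## Appendix A: Proof of Theorem 1

**The prior.** Take positive integers $k,m$ with $km\le d_1$, and $0<t\le1$. Choose $k$ disjoint groups of $m$ rows. A *cell* is the intersection of a group with a column, so there are $kd_2$ cells. Set $M=\theta_c$ on cell $c$, and $M=0$ outside the cells. The $\theta_c$ are independent, with density $f(\theta)=t^{-1}\cos^2(\pi\theta/(2t))$ on $[-t,t]$.

Such a matrix has rank at most $k$ and nuclear norm at most $tk\sqrt{md_2}$. It therefore lies in $\mathcal K_0$ if $k\le r$, and in $\mathcal K_*$ if $t^2k^2m\le rd_1$.

Let $\nu$ be the average over cells of $\mathbb E|\Omega\cap c|$ under this prior.

**Claim.** There is a constant $\kappa\in(0,1]$ such that the Bayes risk is $\gtrsim t^2km/d_1$ in each of the following cases:

- (A) $t^2\nu\le\kappa$;
- (B) the algorithm is entrywise and $t^2\epsilon^2\nu\le\kappa$;
- (C) the algorithm is $(\epsilon,\delta)$-private and $t(\epsilon\nu+\delta m)\le\kappa$.

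*Proof.* Let $\widehat\theta_c$ be the mean of $\widehat M$ over $c$, clipped to $[-t,t]$. Then $\|\widehat M-M\|_F^2\ge m\sum_c(\widehat\theta_c-\theta_c)^2$.

Put $F_c(\theta)=\mathbb E_\theta\widehat\theta_c$. We have $f(\pm t)=0$ and $\int f'^2/f=\pi^2/t^2$. Integration by parts and the Cauchy–Schwarz inequality give
$$1-\mathbb E\,\partial_cF_c=\mathbb E\Big[(\widehat\theta_c-\theta_c)\frac{f'(\theta_c)}{f(\theta_c)}\Big]\le\frac\pi t\Big(\mathbb E(\widehat\theta_c-\theta_c)^2\Big)^{1/2}.$$
By Jensen's inequality, it suffices to show that the average of $\mathbb E\,\partial_cF_c$ over cells is at most $1/2$.

We use the following observation. Once the coins and the other labels are fixed, whether $e$ is queried does not depend on $Y_e$. If $e$ is not queried, the output does not depend on $Y_e$ either.

For (A), differentiate the product law of $Y$. The observation removes the unqueried entries, so
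$$\partial_cF_c=\frac{g'(\theta_c)}{1-g(\theta_c)^2}\,\mathbb E_\theta\Big[\widehat\theta_c\sum_{e\in\Omega\cap c}(Y_e-g(\theta_c))\Big].$$
In the order of first queries, the summands are martingale differences with conditional variance at most $1$. Hence $|\partial_cF_c|\lesssim t(\mathbb E_\theta|\Omega\cap c|)^{1/2}$, and the required average is $\lesssim t\sqrt\nu$.

For (B), apply the same argument to the flipped labels, whose means are $\tanh(\epsilon/2)\,g(M_e)$. The average is then $\lesssim t\epsilon\sqrt\nu$.

For (C), write
$$\partial_cF_c=h'(\theta_c)\sum_{e\in c}\big(\mathbb E_\theta[\widehat\theta_c\mid Y_e=1]-\mathbb E_\theta[\widehat\theta_c\mid Y_e=-1]\big).$$
Fix all labels except $Y_e$. The two output laws agree on $\{e\notin\Omega\}$ and give the same mass $\omega$ to $\{e\in\Omega\}$. Applying Definition 1 to subsets of $\{e\in\Omega\}$ bounds their total variation distance by $(e^\epsilon-1)\omega+\delta$. Thus $|\partial_cF_c|\lesssim t(\epsilon\,\mathbb E_\theta|\Omega\cap c|+\delta m)$.

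In all three cases, a small enough $\kappa$ makes the average at most $1/2$. ∎

Let $c_0=\kappa/8$. We apply the claim to two families.

**Signals spread over the rows.** Take $m=\lfloor d_1/k\rfloor$, so that $km\ge d_1/2$. Put $\bar\nu=n/(kd_2)$. The budget gives $\nu\le\bar\nu$, and $\delta\le\epsilon p$ gives $\delta m\le\epsilon\bar\nu$. So the inequalities in (A), (B) and (C) follow from
$$t^s\gamma\bar\nu\le\kappa/2,\tag{2}$$
with $(s,\gamma)=(2,1)$, $(2,\epsilon^2)$ and $(1,\epsilon)$ respectively. Let $z=\min\{1,\rho_0/\gamma\}$. Since $d\le2d_2$, we have $\gamma\bar\nu\le2r/(kz)$.

For $\mathcal K_0$, take $k=r$ and $t=c_0z^{1/s}$. Then (2) holds, and the risk is $\gtrsim z^{2/s}$. This gives the terms $\rho_0$, $\rho_0/\epsilon^2$ and $\rho_1^2$.

For $\mathcal K_*$, take $t=c_0z^{1/(s+2)}$ and $k=\min\{d_1,\lfloor rz^{-2/(s+2)}\rfloor\}$. Then $t^2k\le r$, so the prior is supported on $\mathcal K_*$. If $k=d_1$, then $\bar\nu\le1$ and (2) holds. Otherwise $k\ge rz^{-2/(s+2)}/2$, and the left side of (2) is at most $4c_0$. The risk is therefore $\gtrsim z^{2/(s+2)}$. This gives the terms $\sqrt{\rho_0}$, $\sqrt{\rho_0}/\epsilon$ and $\rho_1^{2/3}$.

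**Signals concentrated on few rows.** For an adaptive algorithm, put $\bar p=1$ and use any rows. For a non-adaptive algorithm, put $\bar p=p$ and use the $km$ rows with the fewest expected queries. In both cases $\nu\le\bar pm$.

Take $t=c_0$ and $m=\min\{d_1,\lfloor1/(\bar p\epsilon)\rfloor\}$. Then $\epsilon\nu+\delta m\le2$, so (C) holds. Also $rm/d_1\gtrsim\min\{1,\rho_2/\bar p\}$.

For $\mathcal K_0$, take $k=\min\{r,\lfloor d_1/m\rfloor\}$. The risk is $\gtrsim\min\{1,\rho_2/\bar p\}$.

For $\mathcal K_*$, take $k=\lfloor\min\{d_1/m,\sqrt{rd_1/m}\}\rfloor\ge1$. The risk is $\gtrsim\min\{1,\sqrt{\rho_2/\bar p}\}$.

Since $\rho_2/p=\rho_1$, these are the remaining terms of the table. Finally, a sum of three terms is at most three times the largest. ∎

## Appendix B: Proofs of Lemmas 2–4

**Proof of Lemma 2.** We have $|\varphi|\le1$ on $[-2,2]$. Changing one label thus changes each $T(Q,Q')$, and hence each $D(w)$, by at most $2$. Lemma 1 gives privacy.

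Fix $Q,Q'$ and an entry $e\in S$. Let
$$\xi=\varphi(Q'_e-Q_e)\big(Y_e-\tfrac{Q_e+Q'_e}2\big),\qquad\gamma=|Q'_e-Q_e| .$$
Let $\ell$ and $\ell_0$ be the contributions of $e$ to $\mathcal L(Q)$ and $\mathcal L_0(Q')$. We claim that
$$\mathbb E\xi-\lambda\mathbb E\xi^2\ge(\ell-9\ell_0)/8.\tag{3}$$

In square mode, $\mathbb E\xi=(\ell-\ell_0)/4$ and $\xi^2\le\gamma^2\le2(\ell+\ell_0)$. This gives (3).

In threshold mode with $\gamma\le4t$, we have $\xi=0$ and $\ell\le\ell_0$, so (3) holds. If $\gamma>4t$, then
$$\mathbb E\xi\ge\gamma/2-|P_e-Q'_e|\ge\gamma/4-\ell_0,\qquad\lambda\mathbb E\xi^2\le t/2\le\gamma/8,\qquad\ell\le\gamma+\ell_0 .$$
These three inequalities give (3).

In both modes $|\lambda\xi|\le3/2$, and $e^v\le1+v+v^2$ for $|v|\le3/2$. By (3) and independence across entries, every fixed instance satisfies
$$\mathbb E\,e^{-\lambda T(Q,Q')}\le\exp\Big(-\frac{\lambda q}8\big(\mathcal L(Q)-9\mathcal L_0(Q')\big)\Big).$$

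Couple all instances in the list by using the same sampling coin for each entry. In each instance, let $Q^*$ minimize $\mathcal L_0$, and put
$$B=\frac{9q}{8}\mathcal L_0(Q^*)+\frac{2H+\zeta}{\lambda}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-\zeta}$,
$$T(Q,Q^*)\ge q\mathcal L(Q)/8-B\tag{4}$$
for every instance and every candidate $Q$. In particular, (4) holds for the instance actually used.

Since $T(Q^*,Q)=-T(Q,Q^*)\le B$, we have $\min_wD(w)\le B$. By Lemma 1, $D(\widehat w)\le B+4(G+\zeta)/\epsilon'$ except with probability $e^{-\zeta}$. The candidate $Q\in\mathcal N_{\widehat w}$ attaining $D(\widehat w)$ satisfies $T(Q,Q^*)\le D(\widehat w)$. Substituting into (4) proves (1). Integrating the tail bound over $\zeta$ gives the statement on expectations. ∎

**Proof of Lemma 3.** Fix $e$ and put $Q^J=0$. Let $m$ be the least index such that $|Q^l_e-P_e|\le31t_l$ for all $m\le l\le J$. It exists because $|P_e|\le1\le t_J$.

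For $m\le l<J$ we have $|Q^l_e-Q^{l+1}_e|\le93t_l$. Downward induction gives $\widehat P^m_e=Q^m_e$. The remaining steps move the estimate by at most $93\sum_{l<m}t_l\le93t_m$. Hence $|\widehat P_e-P_e|\le124t_m$.

If $m\ge1$, minimality gives
$$t_{m-1}\big(|Q^{m-1}_e-P_e|-30t_{m-1}\big)_+\ge t_{m-1}^2=t_m^2/4 .$$
If $m=0$, then $t_m=t_0$. Summing over $e\in S$ completes the proof. ∎

**Proof of Lemma 4.** Every weight $v$ satisfies $\log_2v\le(v^2-1)/3$. So the $d$ exponents of a pair in $\mathcal W$ are nonnegative integers with sum at most $2d$. Hence $|\mathcal W|\le\binom{3d}{d}\le8^d$.

The singular value decomposition gives $X_{ij}=R\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|_2^2\le d_1$ and $\sum_j\|v_j\|_2^2\le d_2$. Let $a_i$ be the least power of two that is at least $\max\{1,\|u_i\|_2\}$, and define $b_j$ likewise. Then $a_i^2\le1+4\|u_i\|_2^2$, and similarly for $b_j$, so $(a,b)\in\mathcal W$.

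By Grothendieck's inequality, a matrix of inner products between two families of vectors of norm at most $1$ lies in $2\operatorname{conv}\{\sigma\tau^\top\}$, where $\sigma,\tau$ range over sign vectors (see [3, Section 2]). Apply this to the vectors $u_i/a_i$ and $v_j/b_j$. ∎

## Appendix C: Proof of Theorem 2

If $\Delta\ge1$, the zero estimate has risk at most $\alpha^2$. Assume $\Delta<1$. We will use
$$\rho_0\le\Delta^2,\qquad\rho_1\le\Delta^{3/2},\qquad\rho_2\le\Delta^2,\qquad\sum_eL_e^2\le25N .$$

**Budget and privacy.** The first batch makes $n/2$ queries in expectation. The second queries $e$ with probability at most $pL_e^2/100$, so it makes at most $n/4$.

Fix all sampling coins. The first call is $\epsilon/2$-private. Given $\widehat w$, each entry lies in exactly one of the sets $S_L$, $S_\infty$, and the calls on that set have total parameter at most $\epsilon/2$. The queries are determined by the coins and $\widehat w$. So the entire output is $\epsilon$-private.

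**Approximation.** Suppose that $X$ has weights $w=(a,b)$ at radius $R$. Averaging $k'$ independent copies of $\sigma\tau^\top$ gives a random $Q\in\mathcal N_{k'}(w)$. Since $g$ is $1$-Lipschitz, a variance bound and Hoeffding's inequality give
$$\mathbb E\|Q-g(X)\|_F^2\le\frac{100R^2N}{k'},\qquad\mathbb P\big(|Q_{ij}-g(X_{ij})|>z\big)\le2\exp\Big(-\frac{k'z^2}{8R^2a_i^2b_j^2}\Big).\tag{5}$$

**First batch.** Let $P^\circ$ be the element of $\mathcal N_k(\widehat w)$ nearest to $P$. It is used only in the analysis. Apply Lemma 4 and (5) to $M$, and then Lemma 2 with $H\lesssim kd$ and $G\lesssim d$. This gives
$$\mathbb E\|P^\circ-P\|_F^2\lesssim\frac{rN}k+\frac{kd}p+\frac d{p\epsilon}\lesssim N\Big(\Delta+\frac{\rho_0}\Delta+\rho_1\Big)\lesssim N\Delta.\tag{6}$$
For each call in the second batch, the instance is determined by $\widehat w$. It therefore belongs to a deterministic list of size at most $8^d$.

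**The set $S_\infty$.** Here $P^\circ$ is a candidate, and $H,G\lesssim kd$. Lemma 2 and (6) give
$$\mathbb E\|\widehat P-P\|_{S_\infty}^2\lesssim N\Delta+kd/\epsilon\lesssim N(\Delta+\rho_2/\Delta)\lesssim N\Delta .$$

**The set $S_L$.** By definition, $P^\circ=g(X^\circ)$ for a matrix $X^\circ$ with weights $\widehat w$ at radius $R$. Apply (5) to $X^\circ$ with $k'=k_l$. For $e\in S_L$, conditionally on $\widehat w$,
$$\mathbb E\big(|Q_e-P^\circ_e|-t_l/2\big)_+\le t_l\int_1^\infty e^{-2(l+1)v^2}\,dv\le t_le^{-2l}.$$
Consequently,
$$\min_{Q\in\mathcal N_{k_l}(\widehat w)}\Lambda_{t_l}(Q;S_L)\le\Lambda_{t_l/2}(P^\circ;S_L)+|S_L|\,t_le^{-2l}.$$

We have $|S_L|\le25N/L^2$. Since $t_l<1$, we can take $H,G\lesssim k_ld\lesssim rdL^2(l+1)/t_l^2$. The factor $L^2$ here cancels against the sampling rate, so Lemma 2 yields
$$t_l\,\mathbb E\Lambda_{5t_l}(Q^l;S_L)\lesssim t_l\,\mathbb E\Lambda_{t_l/2}(P^\circ;S_L)+\frac{Nt_l^2e^{-2l}}{L^2}+\frac{N(l+1)}{\kappa_l^2}\Big(\frac{\rho_0}{t_l^2}+\frac{\rho_1}{t_l}\Big).$$

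Now sum over $l$. For $z\ge0$ we have $\sum_lt_l(z-t_l/2)_+\le4z^2$. The series $\sum_l4^le^{-2l}$ and $\sum_l(l+1)2^{-l}\kappa_l^{-2}$ converge. Since $\Lambda_{30t}\le\Lambda_{5t}$ and $t_0^2=L\Delta$, Lemma 3 gives
$$\mathbb E\|\widehat P-P\|_{S_L}^2\lesssim\mathbb E\|P^\circ-P\|_{S_L}^2+N\Big(\frac{t_0^2}{L^2}+\frac{\rho_0}{t_0^2}+\frac{\rho_1}{t_0}\Big)\lesssim\mathbb E\|P^\circ-P\|_{S_L}^2+\frac{N\Delta}{\sqrt L}.$$

Sum over the powers of two $L$, add the bound on $S_\infty$, and use (6). We obtain $\mathbb E\|\widehat P-P\|_F^2\lesssim N\Delta$. Clipping does not increase the error, and $g^{-1}$ is Lipschitz on $g([-\alpha,\alpha])$. ∎

## Appendix D: Proof of Theorem 3

**Proof of Lemma 5.** Call a row or column of weight $v$ *active* if $2RLv>t$. Put
$$k(v)=\lceil32R^2L^2v^2\log(ed)/t^2\rceil .$$
Draw independent copies $(\sigma^m,\tau^m)$ of the sign vectors representing $X$. If row $i$ and column $j$ are both active, let $Z_{ij}$ be $2Ra_ib_j$ times the mean of the first $k(\min\{a_i,b_j\})$ products $\sigma^m_i\tau^m_j$. Otherwise let $Z_{ij}=0$.

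Suppose that $\max\{a_i,b_j\}\le L$, so that $a_ib_j\le L\min\{a_i,b_j\}$. If the row or the column is inactive, then $|X_{ij}|\le t$. If both are active, Hoeffding's inequality gives $\mathbb P(|Z_{ij}-X_{ij}|>t)\le2(ed)^{-4}$. By a union bound, some outcome $Z$ has the required accuracy.

To describe $Z$, it suffices to list the index, the weight $v$ and the first $k(v)$ signs of each active row and column. An active weight satisfies
$$8\log(ed)\le k(v)\le36R^2L^2v^2\log(ed)/t^2 .$$
An index and a weight take $O(\log(ed))$ bits, so each item takes $O(k(v))$ bits. The squared weights sum to at most $5d$, so the list takes $O(R^2L^2d\log(ed)/t^2)$ bits. Let $\mathcal Z(R,L,t)$ consist of all matrices with such a description. ∎

**Budget and privacy.** We will take $c_1\le1$ and $K\ge\max\{\alpha^2,c_1^{-2}\}$. Note that $\Psi\ge\rho_2\ge1/d$. So in every executed round,
$$\eta\ge1/d,\qquad t_0\ge1/d,\qquad \Psi\le1 .$$
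It follows that the numbers of rounds, of thresholds per round, and of values of $L$ are each $O(\log(ed))$. This defines $m_0\lesssim\log^3(ed)$, independently of $c_1$ and $K$. Each round needs two batches, one for all calls in (a) and one for all calls in (b).

For $L>L_0$, at most $5d_1/L^2$ rows and $5d_2/L^2$ columns have profile value $L$. Hence $|S_L|\le10N/L^2$. For $L=L_0$, the rate is $p'$. Every call therefore makes at most $10p'N=n/m_0$ queries in expectation. Privacy follows by fixing the sampling coins and composing at most $m_0$ calls.

**The good event.** Write $A\lessapprox B$ if $A\le C\log^C(ed)B$, where $C$ may depend on $c_1$ but not on $K$.

The sequence of values of $\eta$ is deterministic. So are the mode, rate and privacy parameter of each call. The instance of a call is determined by $X_0\in\mathcal G$ and, in step (b), by a profile. It thus belongs to a deterministic list whose size has logarithm $\lessapprox rd$.

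Take $\zeta=\log(2m_0d)$. With probability at least $1-1/d$, inequality (1) holds for all calls. On this event we prove by induction over the rounds that
$$\|M-X_0\|_F^2\le\eta N.\tag{7}$$
This holds initially. Assume it at the start of a round, and let $X^*\in\mathcal G$ be within $1/d$ of $M$. Then $X^*\in\mathcal X$, and $\Lambda_t(g(X^*))=0$ for all $t\ge t_0$.

Fix $l<J$ and $t=t_l<1$. Note that $t/(2t_0)\le L_0^2\le t/t_0\le d$.

**Step (a).** At most $5d/L_0^2$ coordinates of a profile exceed $L_0$. So $G+\zeta\lessapprox d/L_0^2$, while $H\lessapprox rd$. By (1), some $X\in\mathcal X$ with the selected profile satisfies
$$t\,\Lambda_{5t}(g(X))\lessapprox\frac{rd}p+\frac{td}{L_0^2\,p\epsilon}\lessapprox N(\rho_0+t_0\rho_1).\tag{8}$$

**Step (b), when $q_L<1$.** For entries of $S_L$, both the row weight and the column weight in $w(X)$ are at most $L$. By Lemma 5, some candidate $Q$ is within $t$ of $g(X)$ at every entry of $S_L$. Hence $\Lambda_{6t}(Q;S_L)\le\Lambda_{5t}(g(X))$.

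The logarithm of the number of candidates is $\lessapprox V$, where $V=rd\,t_0^2L^2/t^2$. Moreover,
$$\frac V{q_L}\lessapprox\frac{rd\,t_0^2L_0^2}{pt^2}\le\frac{rd\,t_0}{pt}.$$
By (1) with threshold $6t$, and then (8),
$$t\,\Lambda_{30t}(Q^l;S_L)\lessapprox t\,\Lambda_{5t}(g(X))+\frac{rd+V}{q_L}+\frac{t(V+1)}{\epsilon q_L}\lessapprox N(\rho_0+t_0\rho_1+\rho_2).$$
The last step uses $1/(\epsilon p)=N\rho_1/(rd)\le N/d\le N\rho_2$.

**Step (b), when $q_L=1$.** Now $g(X^*)$ is a candidate, and $H,G\lessapprox rd$. So (1) gives
$$t\,\Lambda_{30t}(Q^l;S_L)\lessapprox rd/\epsilon=N\rho_2 .$$

**Merging.** The sets $S_L$ partition the entries. Sum the bounds over $L$ and $l$, and apply Lemma 3. For an absolute constant $C_1$ and some $K_1$ with $1\le K_1\lessapprox1$,
$$\frac1N\|\widehat P-P\|_F^2\le C_1t_0^2+K_1(\rho_0+t_0\rho_1+\rho_2)\le(C_1+1)t_0^2+K_1^2\Psi .$$

Let $X_1$ be the new value of $X_0$. Comparing it with $X^*$ gives $\|g(X_1)-P\|_F\le2\|\widehat P-P\|_F+1/d$. Since $g^{-1}$ is Lipschitz and $1/d\le t_0$,
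$$\frac1N\|X_1-M\|_F^2\le C_2\big(c_1^2\eta+K_1^2\Psi\big),$$
where $C_2\ge1$ depends on neither $c_1$ nor $K$. Choose $c_1^2=1/(4C_2)$, and then $K=\max\{4C_2K_1^2,\alpha^2,c_1^{-2}\}$. Since $\eta\ge K\Psi$, the right side is at most $\eta/2$. This completes the induction for (7).

When the algorithm stops, $\eta<K\Psi$. The output always lies in $\mathcal K_0$, so its mean squared error never exceeds $4\alpha^2$. The failure event therefore contributes at most $4\alpha^2/d\lesssim\Psi$ to the risk. The risk is thus $\lessapprox\min\{1,\Psi\}$. ∎
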